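\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\fml}[1]{\mathcal{#1}}

\title{On Proving Random Forest Explanations with SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abductive explanations of Random Forests (RFs) can be computed with a SAT solver, by encoding the trees and their majority vote as clauses. The problem is intractable in general, but it is trivial for some forests, including forests of decision stumps. One may therefore ask whether the encoding keeps easy forests easy. This paper shows that it does not, because the trees are listed in random order. For almost all forests of $M$ stumps on $M$ features, every explanation of every instance needs resolution proofs of length $2^{\Omega(M)}$, whether the vote is encoded by a cardinality network, a totalizer or a sequential counter. Moreover, no compact encoding of the vote removes the difficulty. For an explicit forest of depth two in random order, \emph{every} encoding with $N$ variables and short clauses needs length $\exp(\Omega(M^2/(N\log^{10}M)))$. In both cases, linear programming proves the explanation at once, and sorting the trees gives the standard encodings proofs of polynomial length.
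\end{abstract}

\section{Introduction}

Formal approaches to explainable AI justify a prediction by a minimal set of feature values that entails it, called a PI-explanation or abductive explanation (AXp)~\cite{scd,inm}. Izza and Marques-Silva~\cite{im} showed that recognizing AXps of Random Forests (RFs)~\cite{breiman} is $\mathrm{D^P}$-complete. They also replaced the SMT/MILP formulations used for tree ensembles by a propositional one, in which a cardinality network counts the votes, and found it to be fast in practice.

Later work has refined the complexity of the explanation problem~\cite{oprs,bazk,maxreasons}. Such results do not say what is lost by the move from arithmetic to clauses. This paper asks whether the SAT encoding has short proofs on forests that are easy to explain.

The question has a particular form for RFs. Their trees are sampled independently, so related trees are scattered over the inputs of the vote counter. The order of the inputs of a cardinality constraint is known to matter experimentally~\cite{ag,reeves}. The closest theorem that we know is due to Chew et al.~\cite{chew}: two contradictory parity constraints, in the standard linear encoding and in random relative order, are exponentially hard for resolution. Their proof recognizes that specific encoding as a Tseitin formula. Lower bounds for counting principles are also known for direct encodings~\cite{haken,mn}, and in the presence of auxiliary variables that each depend on a few inputs~\cite{liew}. The variables of a vote counter, however, may depend on all the votes. Monotone circuit bounds can handle arbitrary auxiliary variables~\cite{bknw}. But the bound $2^{n^{1/3-o(1)}}$ for matching~\cite{cgrss} corresponds to clauses of about $M^{1/3}$ literals, below the $\sqrt M$ needed to infer a bound on proof length~\cite{bw}.

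This paper proves three results. First, random forests of stumps need proofs of length $2^{\Omega(M)}$ under a class of encodings that includes the one in~\cite{im}. Second, as the main result, an exponential bound holds for every encoding of the vote with $M^{2-\varepsilon}$ variables and short clauses, whatever those variables compute. Third, both families of forests have short proofs once their trees are sorted. Hence, an encoder that looks at the trees can be exponentially better than every compact encoder that does not.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:stumps} treats stumps, and Section~\ref{sec:any} treats arbitrary encodings. Section~\ref{sec:order} proves the upper bound, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Random Forests.}
Features are Boolean and the classes are $0$ and $1$. An RF $\mathfrak F$ is a list of $M=2h+1$ decision trees, and it predicts the class with more than $h$ votes. We take $M$ to be sufficiently large. A forest is in \emph{random order} if its trees have been permuted uniformly at random. The trees of a trained RF are independent and identically distributed given the data. So, conditioned on the multiset of its trees, such an RF is in random order.

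A \emph{stump} is a tree that computes $x_j$ or $\neg x_j$. A feature $j$ is \emph{cancelled} if exactly two trees test it, and these are the stumps $x_j$ and $\neg x_j$. The \emph{cutwidth} of $\mathfrak F$ is the maximum, over $i$, of the number of features tested both by one of the first $i$ trees and by a later tree.

\paragraph{Abductive explanations.}
Let $\mathbf v$ be a point with prediction $c$. The \emph{margin} of a set $\fml X$ of features is the least number of votes for $c$ at a point that agrees with $\mathbf v$ on $\fml X$, minus $h$. An AXp is a subset-minimal set with positive margin.

\paragraph{Running Example.}
The five stumps $x_1,x_2,x_3,\neg x_2,\neg x_3$ predict the value of $x_1$. Features $2$ and $3$ are cancelled. The only AXp of any instance is $\{1\}$, and its margin is $1$. The cutwidth is $2$, and it drops to $1$ when the stumps are sorted by feature.

\paragraph{SAT Encoding.}
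The variable $l_i$ states that the tree in position $i$ votes for $c$. An assignment to $l_1,\dots,l_M$ is \emph{losing} if it makes at most $h$ of them true. A \emph{vote encoding} is a CNF $E$, on the $l_i$ and on auxiliary variables, such that exactly the losing assignments extend to models. It is chosen independently of the order of the trees.

Following~\cite{im}, the formula $\Phi$ consists of $E$, the unit clauses $(x_j=v_j)$ for $j\in\fml X$, and one clause per tree path, stating that the path implies the corresponding value of $l_i$.\footnote{We use the two-class form of the encoding, as in Example~2 of~\cite{im}. It has a second variable per tree, for the other class. Substituting $\neg l_i$ for that variable does not lengthen a refutation.} Thus $\Phi$ is unsatisfiable iff $\fml X$ has positive margin. We assume throughout that $E$ has polynomial size and that no clause of $\Phi$ has more than $\sqrt M$ literals.

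For each losing assignment, fix one model of $E$ that extends it. These \emph{intended values} make each variable of $E$ a Boolean function of the losing assignment. A \emph{chain} is a set of variables whose functions are totally ordered by implication. A single variable is a chain, and so are the digits of a unary counter.

\paragraph{Merging encodings.}
A \emph{merging} encoding is built on a binary tree whose leaves are $l_1,\dots,l_M$, from left to right. Each node $\nu$ other than the root has a unary counter with digits $s_{\nu,1},s_{\nu,2},\dots$. At a leaf, the only digit is the vote. We require that:
\begin{enumerate}
\item[(i)] Each auxiliary variable belongs to an internal node. Its intended value is determined by the numbers of true votes below the two children of that node.
\item[(ii)] Suppose the first $p$ digits at one child of $\nu$ and the first $p'$ at the other are true. If $p+p'>h$, unit propagation in $E$ reaches a conflict. Otherwise it sets the first $p+p'$ digits at $\nu$, unless $\nu$ is the root.
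\end{enumerate}
Sequential counters~\cite{sinz}, totalizers~\cite{bb} and the cardinality networks~\cite{asin} used in~\cite{im} are merging encodings. The variables of the first two form at most $2M$ chains. The third has $O(M\log^2M)$ variables.

\paragraph{Resolution.}
A resolution refutation derives the empty clause by inferring $C\vee D$ from $C\vee z$ and $D\vee\neg z$. Its \emph{length} is its number of clauses. A clause-learning solver that reports unsatisfiability yields a refutation of length polynomial in its running time~\cite{bks}. Our lower bounds therefore apply to any procedure that uses such a solver to certify an AXp, for all heuristics. They do not cover solvers that introduce new variables or reason with inequalities.

\section{Proof Complexity of AXps for Stumps}\label{sec:stumps}

In a forest of stumps, the margin is found by minimizing over each feature separately. It is also the value of a linear program, since the path clauses, read as inequalities, equate each $l_i$ with $x_j$ or $1-x_j$. This section shows that resolution nevertheless needs exponential length.

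We start with a criterion that serves for both lower bounds. It adapts the method of Ben-Sasson and Wigderson~\cite{bw}, in the game form of~\cite{ad}, so that it counts chains in place of variables.

Let $\Phi$ be unsatisfiable, and let $\fml U$ be a set of total assignments. Fix some \emph{groups} of clauses of $\Phi$, such that each clause outside the groups holds on all of $\fml U$. A set $Y$ of groups \emph{excludes} a set $\rho$ of literals if no member of $\fml U$ satisfies both. Let $\mu(\rho)$ be the least size of a set that excludes $\rho$.

\begin{lemma}\label{lem:gap}
Let $d,w\ge1$ be integers. Suppose the clauses of $\Phi$ have at most $d$ literals, and its variables, as functions on $\fml U$, form $N$ chains. Suppose also that $\mu(\emptyset)>w$, and that
\begin{equation}\label{eq:gap}
|\rho|\le 3d\ \text{ and }\ \mu(\rho)\le 2w\quad\Longrightarrow\quad\mu(\rho)\le w.
\end{equation}
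Then every refutation of $\Phi$ has a clause with more than $d$ literals, and has length at least $\exp(d^2/(2N))$.
\end{lemma}

\begin{proof}
Implication between literals is meant on $\fml U$. Call $\rho$ \emph{live} if $\mu(\rho)>w$. Any set implied by a live set is live. For each variable $z$, we have $\mu(\rho)\le\mu(\rho\cup\{z\})+\mu(\rho\cup\{\neg z\})$. So, by~\eqref{eq:gap}, a live set of at most $3d$ literals has a live extension to $z$.

Take a refutation that violates one of the conclusions. We build a live set $\rho_0$, starting from $\emptyset$. A literal $\ell$ is \emph{possible} if $\rho_0\cup\{\ell\}$ is live, and \emph{settled} if $\rho_0$ implies it. The literals form $2N$ chains. A clause is \emph{fat} if it has no settled literal and has possible literals in more than $d$ of these chains.

While the refutation has fat clauses, some chain contains a possible literal of at least a $d/(2N)$ fraction of them. Add the strongest possible literal of that chain to $\rho_0$. This keeps $\rho_0$ live, settles all possible literals of the chain, and creates no fat clause. If the length is below $\exp(d^2/(2N))$, no fat clause is left after at most $d$ steps. If all clauses have at most $d$ literals, none was fat initially.

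For a clause $C$ of the refutation, put
\[
\rho_C=\rho_0\cup\{\neg\ell:\ \ell\in C\text{ is possible}\}.
\]
Suppose $\rho_C$ is live. Settled literals are possible, so $C$ has none. As $C$ is not fat, its possible literals lie in at most $d$ chains. Hence $\rho_C$ is equivalent to a set of at most $2d$ literals, and it has a live extension to any $d$ variables.

The set $\rho_C$ is live for the empty clause. If it is live for a resolvent on $z$, extend it to $z$. The extension contains $\rho_{C'}$ for one of the two premises $C'$. We thus reach a clause $C\in\Phi$ with $\rho_C$ live. Extend $\rho_C$ to a live set $\rho$ that assigns all variables of $C$. If $\rho$ falsifies $C$, then $\mu(\rho)\le1$. Otherwise $\rho$ contains some $\ell\in C$. Then $\ell$ is possible, so $\rho$ also contains $\neg\ell$, and $\mu(\rho)=0$. Both cases contradict $\mu(\rho)>w$.
\end{proof}

The next proof fixes the number of true votes in small parts of the counter. This turns the auxiliary variables into local functions on a sparse graph, in the spirit of~\cite{abrw,liew}.

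\begin{theorem}\label{thm:stumps}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathfrak F$ be any RF, let $\fml X$ have margin between $1$ and $\delta M$, and suppose at least $\varepsilon M$ features outside $\fml X$ are cancelled. Let $E$ be a merging encoding. If $\mathfrak F$ is put in random order then, with probability $1-O(1/M)$, every refutation of $\Phi$ has length $2^{\Omega(M)}$.
\end{theorem}

\begin{proof}
Let $b=\lceil32/\varepsilon\rceil$ and $\delta=1/(8e^3b^4)$.

\emph{Chunks.} In the binary tree of $E$, repeatedly take a lowest node with at least $b$ unused leaves below it, and make these leaves a \emph{chunk}. Any leaves left over form a last chunk. There are at most $M/b+1$ chunks, each with fewer than $2b$ positions. For every internal node, all chunks but at most one lie entirely below one of its children or have no leaf below it. By~(i), each variable of $E$ is therefore determined by the votes in one chunk together with the numbers of true votes in all chunks.

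\emph{A sparse graph.} Let $G$ be the multigraph on the chunks that has one edge for each cancelled feature outside $\fml X$, joining the chunks of its two stumps. Loops are allowed and count twice in degrees. The probability that some $u$ chunks span at least $2u$ edges is at most
\[
\binom Mu\binom M{2u}\Bigl(\frac{2bu}M\Bigr)^{4u}
\le\Bigl(\frac{4e^3b^4u}{M}\Bigr)^u=\Bigl(\frac u{2\delta M}\Bigr)^u .
\]
The sum over $1\le u\le\delta M$ is $O(1/M)$. From now on we assume that any $u\le\delta M$ chunks span at most $2u$ edges. No other property of the order is used.

Repeatedly delete vertices of degree at most $15$. This removes at most $15(M/b+1)<\varepsilon M$ edges, and so leaves a nonempty graph $G'$ of minimum degree at least $16$. By sparsity, $G'$ has more than $\delta M$ vertices. Call the features that are edges of $G'$, and the votes of their stumps, \emph{active}.

\emph{The assignments.} Let $\mathbf x^*$ be a point that attains the margin. The members of $\fml U$ are as follows. Inactive features and votes have their values at $\mathbf x^*$. Active features are arbitrary. In each chunk $Q$ of $G'$, exactly $\lfloor\deg(Q)/2\rfloor-1$ of the $\deg(Q)$ active votes are true, where degrees are taken in $G'$. So at least seven are true and at least seven are false.

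At $\mathbf x^*$, exactly half of all active votes are true. The total has thus dropped by more than $\delta M$, and the votes are losing. Auxiliary variables take their intended values. Each edge of $G'$ gives one group, made of the path clauses of its two stumps. All other clauses hold on $\fml U$.

On $\fml U$, each variable is an active feature or a function of the votes in one chunk. We say that it \emph{touches} the endpoints of its edge in the first case, and that chunk in the second. Chunks have constant size, so the variables represent $O(M)$ distinct functions and form $O(M)$ chains.

\emph{The gap.} Let $w=\lfloor\delta M/4\rfloor$ and $d=\lfloor w/24\rfloor$. Let $Y$ be a smallest set of edges excluding $\rho$, and suppose $|Y|\le2w$. We claim that an endpoint $Q$ of an edge $f\in Y$ has degree at least $8$ in $Y$, unless $\rho$ touches it.

Suppose not, and take a member of $\fml U$ that satisfies $\rho$ and $Y\setminus\{f\}$. Keep the votes of the edges in $Y\setminus\{f\}$. Set the vote or votes of $f$ in $Q$ so that the two votes of $f$ differ, and set the feature $f$ to agree with them. At most seven active votes in $Q$ are now prescribed, so the others can be set to restore the required count. Update the auxiliary variables. No variable of $\rho$ has changed, and all of $Y$ now holds. This is a contradiction.

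Hence, the number $u$ of endpoints of $Y$ is at most $2|\rho|+|Y|/4$. Since $u\le4w\le\delta M$, sparsity gives $|Y|\le2u$, and so $|Y|\le8|\rho|$. This proves~\eqref{eq:gap}. It also proves $\mu(\emptyset)>2w$, as $\fml U$ is nonempty. Lemma~\ref{lem:gap} gives length $2^{\Omega(M)}$.
\end{proof}

The condition on the margin holds automatically for AXps of random stumps, because of minimality.

\begin{corollary}\label{cor:random}
Let $E$ be a merging encoding. Draw $M$ stumps independently and uniformly from the $2M$ stumps on $M$ features. With probability $1-O(1/M)$, for every instance and every AXp of it, the shortest refutation of $\Phi$ has length $2^{\Theta(M)}$.
\end{corollary}

\begin{proof}
The expected number of cancelled features is
\[
M\cdot\frac{M(M-1)}{(2M)^2}\Bigl(1-\frac1M\Bigr)^{M-2}=(1+o(1))\frac M{4e}.
\]
Changing one stump changes this number by at most two. By the bounded differences inequality, it is at least $M/12$ except with exponentially small probability. Take $\delta$ for $\varepsilon=1/12$. Except with probability $M/\lceil\delta M\rceil!$, no feature has more than $\delta M$ stumps.

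Flipping all features flips the prediction, so an AXp is nonempty. Freeing one of its features lowers the margin by at most $\delta M$ and makes it non-positive. So its margin is at most $\delta M$. Cancelled features do not affect the vote count and belong to no AXp. The graph $G$ is therefore the same for all instances and AXps, and the proof of Theorem~\ref{thm:stumps} applies to all of them at once. The upper bound follows from Theorem~\ref{thm:order} below.
\end{proof}

\section{Arbitrary Encodings of the Vote}\label{sec:any}

Theorem~\ref{thm:stumps} relies on the counter discarding the positions of the votes as it merges them. Another encoding might count many overlapping sets of votes, or use variables that are not counts at all. This section makes no assumption on the meaning of the variables.

\paragraph{The forest.}
Put
\[
\lambda=\lceil\log_2M\rceil,\quad R=32\lambda,\quad\gamma=8R,\quad\eta=20\lambda,\quad q=\gamma\eta,\quad n=\lfloor h/q\rfloor.
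\]
A \emph{gadget} consists of $q$ trees on its own features $a_1,\dots,a_{q-1},y_1,\dots,y_{q-1}$. With the constants $a_0=0$ and $a_q=1$, its $i$-th tree is
\[
\textbf{if }a_i\textbf{ then }\neg a_{i-1}\textbf{ else }y_i .
\]
The first tree with $a_i=1$ votes $1$. Conversely, every nonzero pattern of votes occurs. If its last $1$ is at $i^*$, set $a_i=1$ exactly for $i\ge i^*$, and copy the pattern to the $y_i$.

The forest $\mathfrak F_M$ consists of $h+1-n$ stumps $x_0$, then $h-n(q-1)$ stumps $\neg x_0$, and then $n$ gadgets. It has $M$ trees and depth two, and in this order it has cutwidth $1$. The least number of votes for class $1$ is $h+1$ when $x_0=1$, and $h-n(q-2)$ when $x_0=0$. Hence $\fml X=\{0\}$ is an AXp of every instance with $v_0=1$. Linear programming proves this directly: the path clauses say that the $i$-th vote of a gadget is at least $a_i-a_{i-1}$, and these bounds sum to $1$.

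\begin{theorem}\label{thm:any}
Let $E$ be any vote encoding whose variables form $N$ chains, for example one with $N$ variables. Put $\mathfrak F_M$ in random order, and let $\fml X=\{0\}$ and $v_0=1$. With probability $1-O(M^{-2})$, every refutation of $\Phi$ has a clause with $\Omega(M/\log^5M)$ literals, and has length
\[
\exp\Bigl(\Omega\Bigl(\frac{M^2}{N\log^{10}M}\Bigr)\Bigr).
\]
\end{theorem}

\paragraph{Transversals of random blocks.}
The main step is a statement about set systems. A \emph{complex} $\fml K$ on a finite set $P$ is a nonempty family of subsets of $P$, called \emph{faces}, that is closed under taking subsets. For a face $\sigma$, let
\[
Z(\sigma)=\{p\in P:\ \sigma\cup\{p\}\notin\fml K\}.
\]
A \emph{block} is an array of elements of $P$, with $\gamma$ columns of $\eta$ entries each. A tuple of blocks is \emph{critical} if no face meets all of its blocks, while for every proper subtuple some face does.

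If each $Z(\sigma)$ has at most half of the elements, a greedy choice finds a face meeting $k$ random blocks except with probability $k2^{-q}$. We will take a union bound over exponentially many complexes, and so we need a bound that decreases exponentially in $k$. Minimality provides one.

\begin{lemma}\label{lem:critical}
Let $1\le k\le M$, and suppose $|Z(\sigma)|\le|P|/2$ for all faces with $|\sigma|<k$. If the entries of $B_1,\dots,B_k$ are independent and uniform in $P$, then this tuple is critical with probability at most $(M^22^{-\eta/2})^k$.
\end{lemma}

\begin{proof}
We show that one column can be hidden in each block of a critical tuple so that, as the hidden columns are revealed, half of them fall into small sets known beforehand.

Order the faces linearly, smaller faces first. For $I\subsetneq[k]$, let $\sigma_I$ be the first face meeting every $B_i$ with $i\in I$, if there is one. Then $|\sigma_I|\le|I|$.

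A \emph{mask} $H\in[\gamma]^k$ selects one column of each block. Let $H_1,\dots,H_R$ be independent uniform masks. The \emph{run from $I$} starts with $\sigma=\sigma_I$ and visits the indices $i\notin I$ in increasing order. At $i$, it reads the columns of $B_i$ other than $H_1(i),\dots,H_R(i)$, and adds to $\sigma$ the first entry outside $Z(\sigma)$. If there is none, it aborts.

For $j\notin I$, let $Z_j$ be the set $Z(\sigma)$ on arrival at $j$, or $\emptyset$ if the run aborts earlier. On arrival $|\sigma|<k$, so $|Z_j|\le|P|/2$. Call a mask $H$ \emph{good for $(I,j)$} if $\sigma_I$ exists and
\begin{equation}\label{eq:good}
\Pr\bigl[\text{column $H(j)$ of $B_j$ lies within }Z_j\ \big|\ H_1=H\bigr]\ge\frac1{4k}.
\end{equation}
Here the blocks are fixed, and the probability is over the other masks.

\emph{Good masks exist.} Fix a critical tuple and $I\subsetneq[k]$. We claim that, for some $j\notin I$, at least half of all masks are good for $(I,j)$.

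Call $j$ \emph{starved} if all but at most $R$ columns of $B_j$ lie within $Z_j$. No face meets all blocks, so the run aborts, and it does so at a starved index. Hence, for some $j$, the event $D$ that $j$ is the first starved index has probability at least $1/k$. Both $D$ and $Z_j$ depend only on the coordinates of the masks before $j$. Given $D$, the column $H_1(j)$ therefore fails to lie within $Z_j$ with probability at most $R/\gamma=1/8$.

By~\eqref{eq:good}, the probability that $H_1$ is not good and its column does lie within $Z_j$ is at most $1/(4k)\le\Pr[D]/4$. So
\[
\Pr[H_1\text{ is not good}\mid D]\le\tfrac18+\tfrac14.
\]
We remove the conditioning by an entropy argument familiar from parallel repetition~\cite{raz}. Given $D$, the law of $(H_1,\dots,H_R)$ has relative entropy at most $\ln k$ with respect to the uniform law. Relative entropy with respect to a product law is superadditive, and $D$ is symmetric in the masks. Hence the law of $H_1$ given $D$ has relative entropy at most $(\ln k)/R\le1/32$. By Pinsker's inequality, it is within total variation distance $1/8$ of uniform. A uniform mask thus fails to be good with probability at most $1/2$, as claimed.

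Applying the claim repeatedly gives an ordering $j_1,\dots,j_k$ of $[k]$ such that, with $I_r=\{j_1,\dots,j_{r-1}\}$, at least half of all masks are good for $(I_r,j_r)$. By averaging, there are a mask $H$ and a set $T\subseteq[k]$, with $|T|\ge k/2$, such that $H$ is good for $(I_r,j_r)$ for all $r\in T$.

\emph{Good masks are unlikely.} Now fix the ordering, $H$ and $T$, and let the blocks be random. Reveal all entries outside the columns selected by $H$. Then reveal the selected columns in the order $j_1,\dots,j_k$.

Before step $r$, the blocks indexed by $I_r$ are fully known, and they determine $\sigma_{I_r}$. When $H_1=H$, the run from $I_r$ reads only revealed entries. So the law of $Z_{j_r}$ in~\eqref{eq:good} is already determined. The next column has $\eta$ fresh uniform entries, so the left side of~\eqref{eq:good} has expectation at most $2^{-\eta}$. By Markov's inequality, $H$ is good for $(I_r,j_r)$ with conditional probability at most $4k2^{-\eta}$.

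There are at most $(2k\gamma)^k$ choices of the ordering, $H$ and $T$. Since $4\gamma\le\sqrt M$, the tuple is critical with probability at most
\[
(2k\gamma)^k(4k2^{-\eta})^{k/2}=(4\gamma k^{3/2}2^{-\eta/2})^k\le(M^22^{-\eta/2})^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $w=\lfloor n/(16\gamma)\rfloor$ and $d=\lfloor w/(12q)\rfloor$, so that $d=\Theta(M/\log^5M)$. Condition on the positions of the stumps on $x_0$. Let $P$ be the set of the other $nq$ positions. The gadget trees are placed in $P$ by a uniform bijection, and the positions of each gadget form a block.

Let $\fml V_0$ be the family of $(n-1)$-subsets of $P$. An \emph{assignment for} $V\in\fml V_0$ sets $x_0=1$, gives the stumps on $x_0$ their correct votes, and makes a vote in $P$ true iff its position is in $V$. Exactly $h$ votes are then true. Auxiliary variables take their intended values, and gadget features are arbitrary. The path clauses of each gadget form one group. All other clauses hold under these assignments.

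\emph{Few sets are relevant.} For $|\rho|\le3d$, let $J_\rho$ be the set of gadgets that have a feature in $\rho$. Let $A_\rho$ be the family of those $V\in\fml V_0$ for which some assignment satisfies $\rho$ and the groups in $J_\rho$. It is determined by $\rho$ and by the positions of at most $3dq$ trees. As $E$ has polynomial size, there are at most $M^{3dq}$ choices of $\rho$.

Let $\fml A$ be the collection of all families $A_\rho$, over all $\rho$ and \emph{all} placements of the gadgets. It does not depend on the actual placement, and $|\fml A|\le M^{6dq}\le M^{w/2}$.

\emph{Pruning.} We discard exceptional sets $V$, as in thickness arguments for lifting~\cite{rm,ggks}. Start with $\fml V=\fml V_0$. Suppose that, for some $A\in\fml A$ and $\sigma\subseteq P$ with $|\sigma|<2w$, the members of $A\cap\fml V$ that contain $\sigma$ have a nonempty union of size at most $|P|/2$. Delete these members from $\fml V$, and repeat while possible.

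One step deletes at most $\binom{\lfloor|P|/2\rfloor}{n-1}\le2^{-(n-1)}|\fml V_0|$ sets. Each pair $(A,\sigma)$ is used at most once, and there are at most $M^{w/2}M^{2w}<2^{n-1}$ pairs. So the final family $\fml V$ is nonempty. Let $\fml U$ consist of all assignments for its members.

If $A\cap\fml V\ne\emptyset$, let $\fml K_A$ be the complex of all subsets of members of $A\cap\fml V$. By construction, it satisfies the hypothesis of Lemma~\ref{lem:critical} for every $k\le2w$. It too is independent of the placement.

\emph{The random placement.} The blocks of $k\le2w$ given gadgets are distributed as $kq$ independent uniform entries, conditioned on being distinct. Since $k/n\le1/(8\gamma)$, this condition has probability at least
\[
(1-k/n)^{kq}\ge4^{-k^2q/n}\ge2^{-k\eta/4}.
\]
By Lemma~\ref{lem:critical}, these blocks are critical for $\fml K_A$ with probability at most $(M^22^{-\eta/4})^k\le M^{-3k}$. There are at most $M^k$ sets of $k$ gadgets. Hence, except with probability
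\[
\sum_{k\ge1}M^{-2k}+M^{w/2}\sum_{k>w/2}M^{-2k}=O(M^{-2}),
\]
both of the following hold:
\begin{enumerate}
\item[(a)] no set of at most $2w$ gadgets is critical for $\fml K_{\fml V_0}$;
\item[(b)] no set of $k$ gadgets with $w/2<k\le2w$ is critical for any $\fml K_A$.
\end{enumerate}

\emph{The gap.} Gadgets have disjoint features, and each realizes exactly the nonzero patterns. So, for any set $Y$ of gadgets, $Y\cup J_\rho$ excludes $\rho$ iff no member of $A_\rho\cap\fml V$ meets all blocks of $Y$. As $A_\emptyset=\fml V_0$, property~(a) gives $\mu(\emptyset)>2w$.

Now let $|\rho|\le3d$ and $\mu(\rho)\le2w$. Take a smallest $Y$ such that $Y\cup J_\rho$ excludes $\rho$. Then $|Y|\le2w$. Either $A_\rho\cap\fml V=\emptyset$ and $Y$ is empty, or $Y$ is critical for $\fml K_{A_\rho}$. By~(b), $|Y|\le w/2$ in both cases. Thus $\mu(\rho)\le w/2+3d\le w$, which is~\eqref{eq:gap}.

The votes are pairwise incomparable on the losing assignments, so $N\ge M$. There are at most $2M$ features, so the variables of $\Phi$ form at most $3N$ chains on $\fml U$. Clauses have at most $\sqrt M\le d$ literals. Lemma~\ref{lem:gap} gives a clause with more than $d$ literals, and length at least $\exp(d^2/(6N))$.
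\end{proof}

\section{Ordering the Trees}\label{sec:order}

Permuting the trees changes neither the classifier nor its explanations. This section shows that it can remove both lower bounds. The proof carries out a dynamic program over the counter in resolution.

\begin{theorem}\label{thm:order}
Let $\mathfrak F$ have cutwidth $\kappa$, let $\fml X$ have positive margin, and let $E$ be a merging encoding. Then $\Phi$ has a refutation of length $2^{3\kappa}|\Phi|^{O(1)}$.
\end{theorem}

\begin{proof}
First eliminate the features in $\fml X$ with their unit clauses. Every point then has more than $h$ votes for $c$.

For a node $\nu$ of the binary tree of $E$, let $\partial\nu$ be the set of features tested both by a tree below $\nu$ and by a tree elsewhere. For an assignment $\alpha$ to $\partial\nu$, let $m(\nu,\alpha)$ be the least number of votes for $c$ below $\nu$, over the points extending $\alpha$. Working upwards, we derive the clause $\neg\alpha$ if $m(\nu,\alpha)>h$. Otherwise we derive $\neg\alpha\vee s_{\nu,r}$ for all $1\le r\le m(\nu,\alpha)$. Deriving a subclause always suffices.

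At a leaf with $m(\nu,\alpha)=1$, every path of the decision tree that is compatible with $\alpha$ ends in $c$. Resolving these path clauses from the bottom up gives the required clause.

Let $\nu$ have children $\nu'$ and $\nu''$. The set $\partial\nu'\cup\partial\nu''$ contains $\partial\nu$. It has at most $3\kappa$ features, since each crosses one of the three cuts that bound the children. Let $\beta$ extend $\alpha$ to this set. Any other feature is tested below at most one child, so the minima for the two children are attained simultaneously. Hence
\[
m(\nu',\beta)+m(\nu'',\beta)\ge m(\nu,\alpha).
\]
Assume $\beta$. By the clauses of the children and property~(ii), unit propagation reaches a conflict or sets the required digits of $\nu$. It reaches a conflict whenever $m(\nu,\alpha)>h$. Tracing the propagation backwards derives $\neg\beta$ or $\neg\beta\vee s_{\nu,r}$ in polynomially many steps. Resolving over all extensions $\beta$ gives the clauses for $\alpha$.

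Each node involves at most $2^{3\kappa}$ assignments $\beta$. At the root, $\alpha$ is empty and $m(\nu,\alpha)>h$, so we obtain the empty clause.
\end{proof}

Stumps sorted by feature have cutwidth at most $1$, and so does $\mathfrak F_M$ in its defining order. Thus, for cardinality networks, totalizers and sequential counters, sorting reduces the proof length from $2^{\Theta(M)}$ in Corollary~\ref{cor:random} to a polynomial. Since a totalizer has at most $2M$ chains, the assumption in Theorem~\ref{thm:any} that $E$ is independent of the order cannot be dropped.

\section{Conclusion}\label{sec:conc}

This paper shows that the SAT encoding of an RF can turn a trivial explanation problem into an exponentially hard formula. For standard counters this happens on almost all forests of $M$ stumps on $M$ features. At depth two it happens for every vote encoding with $M^{2-\varepsilon}$ chains and short clauses. The bounds are asymptotic and their constants are large, so they do not conflict with the running times reported for $100$ trees in~\cite{im}. They suggest ordering the trees by shared features before encoding, which we have not tested experimentally.

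Two questions remain. The first concerns polynomial-size encodings with $M^2$ or more chains, for which Theorem~\ref{thm:any} bounds the width of proofs but not their length. The second concerns forests with many more trees than features: does a random order force length exponential in the number of features?

\end{document}
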